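# Small LMIs cannot replace large ones in copositive relaxations of quadratic optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bomze proposed to approximate the Semi-Lagrangian bound of a quadratic problem in $n$ variables by linear inequalities and linear matrix inequalities (LMIs) of the original order, avoiding the large LMIs of sum-of-squares hierarchies. We determine the cost of this for relaxations which are fixed before the instance is known, with any number of auxiliary variables. For every fixed $r$ and large even $n$, a relaxation which is as tight as level $r$ of Parrilo's hierarchy, up to a small additive constant, needs an LMI of order $\Omega(n^{\lfloor r/2\rfloor+1})$ or else $2^{\Omega(n)}$ constraints. The first quantity is the order which that level uses itself. The second is best possible for our test problems, which have one quadratic constraint and a tight Semi-Lagrangian bound. On one family of them, level two is exact, while $2^{o(n)}$ LMIs of order $o(n^2)$ close only a vanishing fraction of the Lagrangian gap in the worst case. Likewise, for fixed $d$, the projection of Lasserre's $d$-th binary relaxation onto second moments needs an LMI of order $\Omega(n^d)$ or $2^{\Omega(n)}$ constraints.

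**Key words:** Copositive matrices, approximation hierarchies, Semi-Lagrangian dual, extended formulations, sums of squares

## 1 Introduction and basic concepts

### 1.1 Motivation, new results and organization

For a quadratic problem over the positive orthant, Bomze [2] identified the Semi-Lagrangian bound with a copositive bound, and the Lagrangian bound with a "sub-zero level" approximation of it. To move from the latter towards the former, he suggested keeping one LMI of order $n+1$ and adding linear inequalities [2, Section 7]. The attraction is that level $r$ of Parrilo's hierarchy [15] involves LMIs of order $\Theta(n^d)$, where $d=\lfloor r/2\rfloor+1$. Both hierarchies exhaust the interior of the copositive cone. So it is natural to ask how many small constraints do the work of the large ones.

We show that exponentially many are needed. This remains true if we admit auxiliary variables and arbitrary LMIs of order up to a small constant times $n^d$. Hence no fixed level of Parrilo's hierarchy, or of Lasserre's binary hierarchy [12], can have its order reduced by more than a constant factor at subexponential cost. As always in such lower bounds, the relaxation must not depend on the instance; otherwise a single cut parallel to the objective would suffice. Selection from a fixed pool of subexponential size is covered, however.

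The closest earlier results concern $d=1$. Building on [6], Braun, Fiorini, Pokutta and Steurer [3] showed that small linear programs cannot approximate the basic semidefinite relaxation. Fawzi and Parrilo [5] obtained exponential bounds for exact descriptions of the correlation polytope by LMIs of constant order. Song and Parrilo [19] bounded the number of LMIs of order well below $n$ which are needed to approximate the positive-semidefinite cone of order $n$. These arguments give nothing once LMIs of the original order are allowed. For general $d$, Averkov [1] proved that exact descriptions of the cone of sums of squares of degree $2d$ need an LMI of order $\binom{n+d}{d}$. That cone has dimension $\Theta(n^{2d})$, and his theorem covers neither approximations nor the projection onto second moments, which is all that a quadratic problem uses.

Another line of work bounds the *total* size of semidefinite formulations. Superpolynomial bounds are due to Lee, Raghavendra and Steurer [13], and exponential ones appeared recently [11, 23]. A fixed level of a hierarchy has polynomial total size, so a bound on total size cannot show that exponentially many small LMIs are needed to match it. To our knowledge, no such separation was known beyond the original order.

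Section 2 introduces the test problems and converts bounds into matrix factorizations. The central Section 3 extracts a polynomial of small degree from any factorization with small blocks. Section 4 compares what small LMIs and sums of squares achieve on the test problems. Section 5 contains the main results, Theorems 5.1 and 5.2, and their algorithmic implications.

### 1.2 Notation and terminology

We write $[m:n]=\{m,\dots,n\}$, and $\mathsf o$, $\mathsf e$ for the zero and all-ones vectors. For symmetric matrices, $\langle\mathsf A,\mathsf B\rangle=\operatorname{tr}(\mathsf{AB})$, and $\mathsf A\succeq\mathsf O$ means that $\mathsf A$ is positive-semidefinite (psd). The spectral norm is $\|\mathsf A\|$ and the trace norm is $\|\mathsf A\|_1$.

For a quadratic function $q$ on $\mathbb R^n$, the symmetric matrix $\mathsf M(q)$ is defined by $q(\mathsf x)=\mathsf y^\top\mathsf M(q)\mathsf y$, where $\mathsf y=[1,\mathsf x^\top]^\top$ is indexed by $[0:n]$. The completely positive cone and the sub-zero level cone of [2] are
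$$\mathcal C=\operatorname{conv}\{\mathsf{yy}^\top:\mathsf y\in\mathbb R^{n+1}_+\},\qquad \mathcal K_\diamond=\{\mathsf X\succeq\mathsf O: X_{0j}\ge0\text{ for all }j\}.$$

An *$(s,N)$-description* of a set $\mathcal K$ of symmetric matrices is a representation
$$\mathcal K=\{\mathsf X:\ \Lambda(\mathsf X,\mathsf w)\succeq\mathsf O\text{ for some }\mathsf w\text{ with }(\mathsf X,\mathsf w)\in\mathcal A\}.\tag{1}$$
Here $\mathcal A$ is an affine subspace, and the affine map $\Lambda$ is block-diagonal with at most $N$ blocks, each of order at most $s$. A linear inequality is a block of order one. Equations and auxiliary variables are not counted.

For $p:\{0,1\}^m\to\mathbb R$ and $I\subseteq[1:m]$, put
$$\hat p(I)=2^{-m}\sum_{\mathsf u}(-1)^{\sum_{i\in I}u_i}p(\mathsf u).$$
Then $p$ is a polynomial of degree at most $d$ if and only if $\hat p(I)=0$ whenever $|I|>d$.

## 2 Test problems and their relaxations

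### 2.1 One quadratic constraint over the orthant

Fix $m\ge2$. Let $n=2\nu$ with $\nu\ge m$, and split the variables as $\mathsf x=(\xi,\bar\xi)\in\mathbb R^\nu\times\mathbb R^\nu$. Let $k$ be the largest integer with $m(2k-1)\le\nu$, so that $k=\Theta(n)$. Choose disjoint *groups* $V_1,\dots,V_m\subseteq[1:\nu]$ of size $2k-1$, with union $V$.

For every $b\subseteq V$ put
$$u_i=\sum_{j\in b\cap V_i}\xi_j,\qquad t=\sum_{i=1}^m u_i,$$
and consider
$$z^*(b)=\min\{q_0(\mathsf x):q_1(\mathsf x)\le0,\ \mathsf x\in\mathbb R^n_+\},\tag{2}$$
where
$$q_0=(t-1)(t-2),\qquad q_1=\sum_{j=1}^\nu\big[(\xi_j+\bar\xi_j-1)^2+\xi_j\bar\xi_j\big]+\sum_{i=1}^m\ \sum_{\substack{j<l\\ j,l\in b\cap V_i}}\xi_j\xi_l .$$
Each group carries a copy of the unique-disjointness instances of [3, 6]. The function $(t-1)(t-2)$ was studied in query complexity by Kaniewski, Lee and de Wolf [9].

For $a\subseteq[1:\nu]$, let $\mathsf x(a)=(\xi,\mathsf e-\xi)$, where $\xi$ is the incidence vector of $a$. Let $\mathsf X(a)=\mathsf{yy}^\top$ with $\mathsf y=[1,\mathsf x(a)^\top]^\top$. Call $a$ and $b$ *compatible* if
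$$\mathsf u(a,b):=\big(|a\cap b\cap V_i|\big)_{i\in[1:m]}\in\{0,1\}^m .$$
The feasible points of (2) are exactly the $\mathsf x(a)$ with $a$ compatible with $b$. Thus $z^*(b)=0$ for $b\neq\emptyset$. For $b=\emptyset$ the objective is the constant $2$.

By a *relaxation* we mean any convex set $\mathcal K$ which contains all $\mathsf X(a)$. Every convex outer approximation of $\mathcal C$ qualifies. The associated bound is
$$z_{\mathcal K}(b)=\inf\{\langle\mathsf M(q_0),\mathsf X\rangle:\ \mathsf X\in\mathcal K,\ X_{00}=1,\ \langle\mathsf M(q_1),\mathsf X\rangle\le0\}\le z^*(b).\tag{3}$$

### 2.2 Lagrangian and Semi-Lagrangian bounds

Let $z_{LD}(b)$ be the Lagrangian dual bound of (2). Let $z_{\rm semi}(b)$ be the Semi-Lagrangian bound, for which the sign constraints remain in the ground set.

**Proposition 2.1**

(a) *We have $z_{LD}(b)\ge-\frac14$ and $z_{\mathcal K_\diamond}(b)\ge-\frac14$, with equality in both if $b$ meets at least two groups.*

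(b) *There is a cone $\mathcal K^\sharp\supseteq\mathcal C$ with an $(n+1,2^{O(n)})$-description such that $z_{\mathcal K^\sharp}(b)=z^*(b)$ for all $b$.*

(c) *We have $z_{\rm semi}(b)=z_{\mathcal C}(b)=z^*(b)$ for all $b$.*

**Proof.** (a) Zero multipliers give $z_{LD}(b)\ge-\frac14$, because $q_0=(t-\frac32)^2-\frac14$. Further, $z_{LD}(b)\le z_{\mathcal K_\diamond}(b)$ by weak duality [2, Theorem 3.3].

Let $j,l\in b$ lie in different groups. With a uniform random sign $\sigma$, put $\xi_j=(3+\sigma\sqrt3)/4$ and $\xi_l=(3-\sigma\sqrt3)/4$. Set the other entries of $\xi$ to zero, and let $\bar\xi=\mathsf e-\xi$. Then $t=\frac32$, $\mathbb E q_1=0$ and $\mathbb E\mathsf x\ge\mathsf o$. So $\mathbb E\,\mathsf{yy}^\top\in\mathcal K_\diamond$ is feasible in (3), with value $-\frac14$.

(b) For $a\subseteq[1:\nu]$, let $\mathcal K_a$ consist of the psd and entrywise nonnegative matrices which satisfy
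$$X_{\bar\xi_j\bar\xi_j}\le X_{\xi_j\bar\xi_j}\quad(j\in a),\qquad X_{\xi_j\xi_j}\le X_{\xi_j\bar\xi_j}\quad(j\notin a).$$
Every $\mathsf{yy}^\top$ with $\mathsf y\ge\mathsf o$ lies in some $\mathcal K_a$. Hence the Minkowski sum $\mathcal K^\sharp=\sum_a\mathcal K_a$ contains $\mathcal C$, and it has a description of the stated size.

Let $\mathsf X=\sum_a\mathsf X_a$ be feasible in (3), with $\mathsf X_a\in\mathcal K_a$. Each term of $q_1$ pairs nonnegatively with each $\mathsf X_a$, so all these pairings vanish. Therefore every vector in the range of $\mathsf X_a$ satisfies $\xi_j+\bar\xi_j=y_0$ for all $j$, as well as $\bar\xi_j=0$ for $j\in a$ and $\xi_j=0$ for $j\notin a$. Thus $\mathsf X_a$ is a nonnegative multiple of $\mathsf X(a)$, and it vanishes unless $a$ is compatible with $b$. So $\mathsf X$ is a convex combination of lifted feasible points.

(c) Part (b) gives $z_{\mathcal C}(b)=z^*(b)$. By [2, Theorems 4.1 and 4.3(a)], the Semi-Lagrangian and the completely positive bound agree if one constraint has a strictly copositive Hessian. This holds for $q_1$. □

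We therefore measure the worst-case share of the Lagrangian gap closed by $\mathcal K$ through
$$\operatorname{gain}_m(\mathcal K):=1+4\min_{b\subseteq V}z_{\mathcal K}(b)\le1 .$$
It equals $0$ for $\mathcal K_\diamond$ and $1$ for $\mathcal C$.

### 2.3 From bounds to factorizations

For real $g\le1$, put
$$F_g(t)=\left(t-\tfrac32\right)^2-\tfrac g4 .$$
This function is nonnegative on the integers, and $F_g(0)>0$. The next lemma adapts the standard factorization argument [6, 7].

**Lemma 2.1** *Suppose that a relaxation $\mathcal K$ has an $(s,N)$-description and that $\operatorname{gain}_m(\mathcal K)\ge g$. Then there are psd matrices $\mathsf A(a)$ and $\mathsf B(b)$, with a common block-diagonal structure of at most $N+1$ blocks of order at most $s$, such that*
$$\langle\mathsf A(a),\mathsf B(b)\rangle=F_g(|a\cap b|)\quad\text{for all compatible }a,b\subseteq V.$$

**Proof.** For each $a$, fix a witness $\mathsf w(a)$ for $\mathsf X(a)$ in (1).

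Given $b$, let $R$ be the convex set of all $(\mathsf X,\mathsf w)\in\mathcal A$ with $\Lambda(\mathsf X,\mathsf w)\succeq\mathsf O$, $X_{00}=1$ and $\langle\mathsf M(q_1),\mathsf X\rangle=0$. It contains $(\mathsf X(a),\mathsf w(a))$ for every compatible $a$. The affine function $\ell=\langle\mathsf M(q_0),\mathsf X\rangle+(1-g)/4$ is nonnegative on $R$, and it equals $F_g(|a\cap b|)$ at these points.

Let $\Pi$ be the orthogonal projector onto the range of $\Lambda$ at a relative interior point of $R$. Then $\Lambda=\Pi\Lambda\Pi$ holds on $R$, and hence on its affine hull. Within that hull, $R$ is defined by the strictly feasible LMI $\Lambda+\mathsf I-\Pi\succeq\mathsf O$. Semidefinite duality under Slater's condition yields $\mathsf B\succeq\mathsf O$ and $\mu\ge0$ with
$$\ell=\langle\Lambda+\mathsf I-\Pi,\mathsf B\rangle+\mu\quad\text{on }R .$$
As $\Lambda$ and $\Pi$ are block-diagonal, we may replace $\mathsf B$ by its block-diagonal part. Now take
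$$\mathsf A(a)=\Lambda(\mathsf X(a),\mathsf w(a))\oplus[1],\qquad \mathsf B(b)=\mathsf B\oplus[\mu+\langle\mathsf I-\Pi,\mathsf B\rangle].\qquad\square$$

## 3 Small blocks produce polynomials of small degree

### 3.1 Two auxiliary estimates

In this subsection, $S_1,\dots,S_m$ are disjoint sets of size $k$ with union $S$. The set $a\subseteq S$ and the tuple $\mathsf j\in S_1\times\dots\times S_m$ are independent and uniformly distributed. For $I\subseteq[1:m]$ put
$$\chi_{\mathsf j,I}(a)=(-1)^{|\{i\in I:\ j_i\in a\}|}.$$

The first estimate is a form of the average encoding principle of quantum information theory [10].

**Lemma 3.1** *For $a\subseteq S$, let $\mathsf R(a)$ be psd of order $D$ with trace one. If $I\ne\emptyset$, then*
$$\mathbb E_{\mathsf j}\big\|\mathbb E_a\,\chi_{\mathsf j,I}(a)\mathsf R(a)\big\|_1\le\sqrt{\frac{2\ln D}{k}}.$$

**Proof.** Write the trace norm belonging to $\mathsf j$ as the pairing with a symmetric matrix $\mathsf W_{\mathsf j}$ of norm at most one. The left-hand side becomes
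$$\mathbb E_a\big\langle\mathsf R(a),\mathbb E_{\mathsf j}\chi_{\mathsf j,I}(a)\mathsf W_{\mathsf j}\big\rangle\le\mathbb E_a\,\lambda_{\max}\big(\mathbb E_{\mathsf j}\chi_{\mathsf j,I}(a)\mathsf W_{\mathsf j}\big).$$
Fix $i\in I$ and condition on $a\setminus S_i$. The last matrix then has the form $\frac1k\sum_{l\in S_i}\sigma_l\mathsf W'_l$, with independent uniform signs $\sigma_l$ and fixed symmetric matrices $\mathsf W_l'$ of norm at most one. The claim follows from the matrix Rademacher inequality [20, Theorem 4.6.1], which reads
$$\mathbb E\,\lambda_{\max}\Big(\sum_l\sigma_l\mathsf W'_l\Big)\le\Big(2\,\Big\|\sum_l(\mathsf W_l')^2\Big\|\ln D\Big)^{1/2}.\qquad\square$$

The second estimate is the source of the exponent in our results. Let $\mathcal H$ be the space of $\mathbb R^D$-valued functions of $a\subseteq S$, with inner product $\mathbb E_a\,\varphi(a)^\top\psi(a)$. We write $|\cdot|$ for the Euclidean norm in $\mathbb R^D$. If $\psi\in\mathcal H$ is not too concentrated, then the $k^{|I|}$ functions $\chi_{\mathsf j,I}\psi$ are, on average, almost orthogonal to any given subspace of much smaller dimension. Related tail bounds for random tensors are found in [21].

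**Lemma 3.2** *Let $\Pi$ be an orthogonal projector on $\mathcal H$ of rank at most $s$. Let $\psi\in\mathcal H$ be a unit vector, and put $H=\mathbb E_a|\psi(a)|^2\ln|\psi(a)|^2$. If $|I|=h\ge1$, then*
$$\mathbb E_{\mathsf j}\|\Pi(\chi_{\mathsf j,I}\psi)\|^2\le2^h\left(\frac s{k^h}+\frac{2H}k\right).$$

**Proof.** Let $\mathrm{KL}(\mu)$ denote the relative entropy of a distribution $\mu$ with respect to the uniform one. Consider any distribution $\mu$ of $h$ vectors $\sigma_1,\dots,\sigma_h\in\{\pm1\}^k$, and put $\chi=\sigma_1\otimes\dots\otimes\sigma_h$. We claim that every psd matrix $\mathsf P$ of order $k^h$ satisfies
$$\mathbb E_\mu\,\chi^\top\mathsf P\chi\le2^h\big(\operatorname{tr}\mathsf P+2k^{h-1}\|\mathsf P\|\,\mathrm{KL}(\mu)\big).\tag{4}$$

For $h=1$ we may assume $\|\mathsf P\|=1$. If $\sigma$ is uniform and $\mathsf g$ is standard Gaussian, then
$$\mathbb E\exp\frac{\sigma^\top\mathsf P\sigma}4=\mathbb E\exp\frac{\mathsf g^\top\mathsf P^{1/2}\sigma}{\sqrt2}\le\mathbb E\exp\frac{\mathsf g^\top\mathsf P\mathsf g}4=\det\left(\mathsf I-\tfrac12\mathsf P\right)^{-1/2}\le\exp\frac{\operatorname{tr}\mathsf P}2 .$$
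The entropy inequality $\mathbb E_\mu f\le\mathrm{KL}(\mu)+\ln\mathbb E\exp f$ now gives (4).

For $h>1$, let $\mu'$ be the law of the first $h-1$ vectors, and let $\chi'$ be their tensor product. Given these vectors, we have $\chi^\top\mathsf P\chi=\sigma_h^\top\mathsf Q\sigma_h$ for a psd matrix $\mathsf Q$ with
$$\|\mathsf Q\|\le k^{h-1}\|\mathsf P\|,\qquad\operatorname{tr}\mathsf Q=\chi'^\top\mathsf P'\chi' .$$
Here $\mathsf P'$ is the partial trace of $\mathsf P$ over the last factor. It is a sum of $k$ principal submatrices of $\mathsf P$, with $\operatorname{tr}\mathsf P'=\operatorname{tr}\mathsf P$ and $\|\mathsf P'\|\le k\|\mathsf P\|$. The case $h=1$ and the chain rule for relative entropy give
$$\mathbb E_\mu\chi^\top\mathsf P\chi\le2\,\mathbb E_{\mu'}\chi'^\top\mathsf P'\chi'+4k^{h-1}\|\mathsf P\|\big(\mathrm{KL}(\mu)-\mathrm{KL}(\mu')\big).$$
So (4) follows by induction.

Now define $\Gamma:\mathbb R^{k^h}\to\mathcal H$ by sending the basis vector with index $(j_i)_{i\in I}$ to $\chi_{\mathsf j,I}\psi$. Let $\mathsf P$ be the orthogonal projector onto $(\ker\Pi\Gamma)^\perp$, which has rank at most $s$. In terms of Frobenius norms,
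$$k^h\,\mathbb E_{\mathsf j}\|\Pi(\chi_{\mathsf j,I}\psi)\|^2=\|\Pi\Gamma\mathsf P\|_F^2\le\|\Gamma\mathsf P\|_F^2=\mathbb E_a|\psi(a)|^2\,\chi(a)^\top\mathsf P\chi(a),$$
where $\chi(a)$ is the tensor product of the sign vectors of $a\cap S_i$, $i\in I$. The distribution with density $|\psi|^2$ has relative entropy $H$, and passing to a marginal does not increase relative entropy. Apply (4). □

### 3.2 Extracting the polynomial

The following proof uses Razborov's random partition [18]. Aligning two factorizations by an orthogonal matrix is the local transition technique of quantum communication complexity [8, 10]. The additional step is to regard the inner product of the aligned factors as a function on $\{0,1\}^m$, and to bound its degree by Lemma 3.2.

**Theorem 3.1** *Let $F:\{0,1\}^m\to\mathbb R_+$ have $F(\mathsf o)=1$ and mean value $\bar F$. Let $\mathsf A(a)$ and $\mathsf B(b)$ be psd matrices of order $D$, with a common block-diagonal structure whose blocks have order at most $s$. Suppose that*
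$$\langle\mathsf A(a),\mathsf B(b)\rangle=F(\mathsf u(a,b))\quad\text{for all compatible }a,b\subseteq V.$$
*Then there is a function $p:\{0,1\}^m\to\mathbb R$ such that*

(a) *$p(\mathsf u)^2\le F(\mathsf u)$ for all $\mathsf u$;*

(b) *$p(\mathsf o)\ge1-2^{m-1}\sqrt{2\ln D/k}$;*

(c) *$\hat p(I)^2\le2^{|I|}\bar F\left(s/k^{|I|}+2\ln D/k\right)$ for all $I\ne\emptyset$.*

**Proof.** Split each $V_i$, independently and uniformly at random, into parts $T_i,\{j_i\},T_i'$ of sizes $k-1,1,k-1$. Denote the respective unions by $T$, $J$ and $T'$.

For $\mathsf u\in\{0,1\}^m$, let $\mathsf A_{\mathsf u}$ be the mean of $\mathsf A(a)$ over all $a\subseteq T\cup J$ with $a\cap J=\{j_i:u_i=1\}$. Define $\mathsf B_{\mathsf v}$ in the same way from the sets $b\subseteq T'\cup J$. All such pairs $a,b$ are compatible, so
$$\langle\mathsf A_{\mathsf u},\mathsf B_{\mathsf e}\rangle=F(\mathsf u),\qquad\langle\mathsf A_{\mathsf u},\mathsf B_{\mathsf o}\rangle=1.\tag{5}$$
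Note that $\mathsf A_{\mathsf o}$ depends only on $T$, and $\mathsf B_{\mathsf o}$ only on $T'$.

Put $\mathsf R_{\mathsf v}=\mathsf A_{\mathsf o}^{1/2}\mathsf B_{\mathsf v}\mathsf A_{\mathsf o}^{1/2}$. Polar decomposition in each block yields block-diagonal orthogonal matrices $\mathsf U_{\mathsf v}$ with $\mathsf A_{\mathsf o}^{1/2}\mathsf B_{\mathsf v}^{1/2}=\mathsf R_{\mathsf v}^{1/2}\mathsf U_{\mathsf v}$. The block-diagonal matrix $\mathsf C=\mathsf B_{\mathsf e}^{1/2}\mathsf U_{\mathsf e}^\top\mathsf U_{\mathsf o}$ satisfies
$$\mathsf{CC}^\top=\mathsf B_{\mathsf e},\qquad\mathsf A_{\mathsf o}^{1/2}\mathsf C=\mathsf R_{\mathsf e}^{1/2}\mathsf U_{\mathsf o}.\tag{6}$$
Define
$$\pi(\mathsf u)=\operatorname{tr}\big(\mathsf C^\top\mathsf A_{\mathsf u}\mathsf B_{\mathsf o}^{1/2}\big),\qquad p=\mathbb E\,\pi,$$
where the expectation refers to the random partition.

(a) Apply the Cauchy–Schwarz inequality to $\mathsf A_{\mathsf u}^{1/2}\mathsf C$ and $\mathsf A_{\mathsf u}^{1/2}\mathsf B_{\mathsf o}^{1/2}$. By (5) and (6), we get $|\pi(\mathsf u)|\le\sqrt{F(\mathsf u)}$ for every partition.

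(b) Condition on $T$. Then $\mathsf j$ is uniform on the product of the $k$-element sets $V_i\setminus T_i$. For $b\subseteq V\setminus T$, the matrix $\mathsf R(b)=\mathsf A_{\mathsf o}^{1/2}\mathsf B(b)\mathsf A_{\mathsf o}^{1/2}$ is psd, has trace $F(\mathsf o)=1$, and does not depend on $\mathsf j$. Fourier expansion in $\mathsf v$ gives
$$\mathsf R_{\mathsf o}-\mathsf R_{\mathsf e}=2\sum_{|I|\text{ odd}}\mathbb E_b\,\chi_{\mathsf j,I}(b)\mathsf R(b).$$
Hence $\mathbb E\|\mathsf R_{\mathsf o}-\mathsf R_{\mathsf e}\|_1\le2^m\sqrt{2\ln D/k}$ by Lemma 3.1.

The Powers–Størmer inequality [17, Lemma 4.1] states that $\|\mathsf P^{1/2}-\mathsf Q^{1/2}\|_F^2\le\|\mathsf P-\mathsf Q\|_1$ for psd matrices $\mathsf P,\mathsf Q$. Together with (6), it shows
$$\pi(\mathsf o)=\operatorname{tr}\big(\mathsf R_{\mathsf e}^{1/2}\mathsf R_{\mathsf o}^{1/2}\big)\ge1-\tfrac12\|\mathsf R_{\mathsf o}-\mathsf R_{\mathsf e}\|_1 .$$
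Taking expectations proves (b).

(c) This time condition on $T'$, and use the notation of Subsection 3.1 with $S_i=V_i\setminus T_i'$. For $c\in[1:D]$ and $a\subseteq S$, let $\psi_c(a)$ be the $c$-th column of $\mathsf A(a)^{1/2}\mathsf B_{\mathsf o}^{1/2}$, and let $\varphi_{\mathsf j,c}(a)$ be the $c$-th column of $\mathsf A(a)^{1/2}\mathsf C$. Then $\psi_c$ does not depend on $\mathsf j$, and
$$\sum_c|\psi_c(a)|^2=1\ \text{ for all }a,\qquad\sum_c\|\varphi_{\mathsf j,c}\|^2=\bar F,\qquad\hat\pi(I)=\sum_c\langle\varphi_{\mathsf j,c},\chi_{\mathsf j,I}\psi_c\rangle_{\mathcal H}.\tag{7}$$

Consider the subspace of $\mathcal H$ formed by the functions $a\mapsto\mathsf A(a)^{1/2}\mathsf w$, where $\mathsf w\in\mathbb R^D$ is supported in the block containing $c$. It has dimension at most $s$ and does not depend on $\mathsf j$. It contains $\varphi_{\mathsf j,c}$, because $\mathsf C$ is block-diagonal. If $\Pi_c$ denotes the orthogonal projector onto this subspace, then (7) implies
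$$\hat\pi(I)^2\le\bar F\sum_c\|\Pi_c(\chi_{\mathsf j,I}\psi_c)\|^2.\tag{8}$$

Put $\omega_c=\|\psi_c\|^2$, so that $\sum_c\omega_c=1$, and discard the indices with $\omega_c=0$. Let $H_c$ be the quantity $H$ of Lemma 3.2 for $\psi_c/\sqrt{\omega_c}$. Since $|\psi_c(a)|\le1$,
$$\sum_c\omega_cH_c=\sum_c\mathbb E_a|\psi_c(a)|^2\ln\frac{|\psi_c(a)|^2}{\omega_c}\le\sum_c\omega_c\ln\frac1{\omega_c}\le\ln D.$$
Applying Lemma 3.2 to each term in (8), we obtain the bound in (c) for $\mathbb E_{\mathsf j}\hat\pi(I)^2$. Finally, $\hat p(I)^2\le\mathbb E\,\hat\pi(I)^2$. □

The number of blocks enters Theorem 3.1 only through $(\ln D)/k$. Their order is compared with $k^{|I|}$.

## 4 How much of the Lagrangian gap can be closed

### 4.1 Relaxations with small LMIs

Fix $d\ge0$. Call a number $g\le1$ *admissible* if there is a real univariate polynomial $P$ of degree at most $d$ with
$$P(0)=\sqrt{F_g(0)},\qquad P(t)^2\le F_g(t)\quad\text{for all }t\in[0:m].$$
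Let $\gamma_d(m)$ be the supremum of the admissible numbers. As in [9], we control such polynomials by Markov's inequality.

**Lemma 4.1** *We have $\gamma_0(m)=-\infty$ and $\gamma_1(m)=0$. For every $d\ge1$,*
$$\limsup_{m\to\infty}m\,\gamma_d(m)\le6(d-1)^2 .$$

**Proof.** Constant polynomials are excluded by $F_g(1)<F_g(0)$. For $d\ge1$, the polynomial $\frac32-t$ shows that $0$ is admissible. If $g\in[0,1]$ is admissible, then
$$P(0)-2P(1)+P(2)\ge\frac{\sqrt{9-g}-3\sqrt{1-g}}2=\frac{4g}{\sqrt{9-g}+3\sqrt{1-g}}\ge\frac{2g}3.\tag{9}$$
This proves $\gamma_1(m)=0$. It also shows that $P''(\tau)\ge2g/3$ for some $\tau\in[0,2]$.

Now let $m\to\infty$ along any sequence, with admissible numbers $g_m\ge0$ and corresponding $P_m$ and $\tau_m$. The polynomials $Q_m(x)=P_m(mx)/m$ satisfy $|Q_m(i/m)|\le|i-\frac32|/m$ for $i\in[0:m]$. Interpolation at $d+1$ nearly equidistant nodes shows that their coefficients are bounded. So a subsequence converges to a polynomial $Q$ with $|Q(x)|\le x$ on $[0,1]$.

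Write $Q(x)=xG(x)$, where $\deg G\le d-1$ and $|G|\le1$ on $[0,1]$. Markov's inequality gives $|G'(0)|\le2(d-1)^2$. Along the subsequence,
$$\tfrac23\,m\,g_m\le Q_m''(\tau_m/m)\to Q''(0)=2G'(0)\le4(d-1)^2.\qquad\square$$

**Theorem 4.1** *Fix $d\ge0$, $m\ge2$ and a real number $g>\gamma_d(m)$. There is a $\delta>0$ such that the following holds for all large even $n$. If a relaxation $\mathcal K$ with an $(s,N)$-description satisfies $\operatorname{gain}_m(\mathcal K)\ge g$, then*
$$s\ge\delta n^{d+1}\qquad\text{or}\qquad N\ge\exp(\delta n).$$

**Proof.** We may assume $g\le1$. If the assertion fails, there is a sequence of relaxations of gain at least $g$ with $n\to\infty$, $s/n^{d+1}\to0$ and $(\ln N)/n\to0$.

Apply Lemma 2.1, and then Theorem 3.1 to $F(\mathsf u)=F_g(\mathsf e^\top\mathsf u)/F_g(0)$. Here $D\le s(N+1)$, so $(\ln D)/k\to0$. A subsequence of the resulting functions converges to some $p$ with $p^2\le F$, $p(\mathsf o)=1$, and $\hat p(I)=0$ for $|I|>d$.

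The mean of a multilinear monomial of degree $h$ over $\{\mathsf u:\mathsf e^\top\mathsf u=t\}$ is $\binom th/\binom mh$. So the mean of $\sqrt{F_g(0)}\,p$ over this set is a polynomial in $t$ of degree at most $d$. This polynomial shows that $g$ is admissible, a contradiction. □

### 4.2 Moment and sum-of-squares relaxations

A *pseudo-expectation of degree $h$* is a linear functional $\tilde{\mathbb E}$ on the polynomials in $\mathsf x$ of degree at most $h$ which satisfies $\tilde{\mathbb E}1=1$, is nonnegative on squares, and vanishes on the multiples of all $\xi_j+\bar\xi_j-1$ and $\xi_j\bar\xi_j$. Here and below, such conditions refer only to polynomials of degree at most $h$. With $\mathsf y=[1,\mathsf x^\top]^\top$, put
$$\mathcal M_d=\{\tilde{\mathbb E}\,\mathsf{yy}^\top:\ \tilde{\mathbb E}\text{ has degree }2d\}.$$
After eliminating $\bar\xi$, this is Lasserre's $d$-th relaxation of $\{0,1\}^\nu$ [12], projected onto the moments of degree at most two. It is described by one LMI of order $\sum_{i\le d}\binom\nu i=O(n^d)$.

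Next treat $y_0$ as a variable. Consider the linear functionals $L$ on forms of degree $r+2$ in $\mathsf y$ which are nonnegative on every product of a monomial and a square. Put
$$\mathcal P_r=\big\{L\big((\mathsf e^\top\mathsf y)^r\,\mathsf{yy}^\top\big):\ L\text{ as above}\big\}\supseteq\mathcal C .$$
This is the dual of Parrilo's $r$-th cone [15], in the block form of [22]. Squarefree monomials suffice in the definition. So for fixed $r$, the cone $\mathcal P_r$ is described by $O(n^{r+2})$ LMIs of order $O(n^{\lfloor r/2\rfloor+1})$.

Call a pseudo-expectation *adapted to $b$* if it vanishes on the multiples of $\xi_j\xi_l$ whenever $j\ne l$ lie in the same set $b\cap V_i$. It then vanishes on the multiples of every $u_i^2-u_i$. Therefore it takes equal values on polynomials in $u_1,\dots,u_m$ which agree on $\{0,1\}^m$.

**Lemma 4.2** *Let $X_{00}=1$ and $\langle\mathsf M(q_1),\mathsf X\rangle\le0$.*

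(a) *If $\mathsf X\in\mathcal M_d$ with $d\ge2$, then $\mathsf X$ comes from an adapted pseudo-expectation of degree $2d$.*

(b) *If $\mathsf X\in\mathcal P_r$, then $\mathsf X$ comes from an adapted pseudo-expectation of degree $r+2$ which is nonnegative on products of monomials and squares. In particular, $z_{\mathcal P_r}(b)\ge z_{\mathcal M_d}(b)$ whenever $r\ge2d-2$.*

**Proof.** (a) We have $\tilde{\mathbb E}\xi_j\xi_l=\tilde{\mathbb E}(\xi_j\xi_l)^2\ge0$, so these values vanish for the pairs occurring in $q_1$. Let $\phi_1,\phi_2$ be monomials in $\xi$ of degrees at most $d-2$ and $d$, respectively. The Cauchy–Schwarz inequality gives first $\tilde{\mathbb E}(\xi_j\xi_l\phi_1)^2=\tilde{\mathbb E}\xi_j\xi_l\phi_1=0$, and then $\tilde{\mathbb E}\xi_j\xi_l\phi_1\phi_2=0$. This suffices, since $\bar\xi$ can be eliminated.

(b) Put $\ell_j=\xi_j+\bar\xi_j-y_0$. Expand $(\mathsf e^\top\mathsf y)^r$ in $\langle\mathsf M(q_1),\mathsf X\rangle\le0$. All resulting terms are nonnegative, so all vanish. Thus $L$ vanishes on the multiples of $\xi_j\bar\xi_j$ and of the relevant $\xi_j\xi_l$, and $L(\ell_j^2\phi)=0$ for all monomials $\phi$ of degree $r$. Since $L(\phi\,\mathsf{yy}^\top)\succeq\mathsf O$, it follows that $L$ vanishes on all multiples of $\ell_j$.

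Now $\mathsf e^\top\mathsf y=(\nu+1)y_0+\sum_j\ell_j$. Hence
$$\tilde{\mathbb E}f:=(\nu+1)^rL\big(y_0^{r+2}f(\mathsf x/y_0)\big)$$
has second moment matrix $\mathsf X$ and all the required properties. □

**Theorem 4.2** *The following estimates hold uniformly in $n\ge2m$.*

(a) *We have $\operatorname{gain}_m(\mathcal M_1)\ge0$ and $\operatorname{gain}_m(\mathcal M_m)=1$.*

(b) *For every $d\ge3$ there is a $\theta>1$ such that, as $m\to\infty$,*
$$\operatorname{gain}_m(\mathcal M_d)\ge\frac{6\theta(d-2)^2}m-O(m^{-2}).$$

(c) *For every $d\ge2$, as $m\to\infty$,*
$$\operatorname{gain}_m(\mathcal P_{2d-1})\ge\frac{6(d-1)^2}m-O(m^{-2}).$$

**Proof.** (a) The polynomial $q_0+\frac14$ is the square of an affine function. On $\{0,1\}^m$, the function $q_0$ itself is nonnegative, and so it is the square of a polynomial in $\mathsf u$ of degree at most $m$. Use Lemma 4.2(a).

For (b) and (c), let $\tilde{\mathbb E}$ be the adapted pseudo-expectation of a feasible matrix. We will find a polynomial $G$ of degree at most $2d-2$, nonnegative on $[0,m]$, such that
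$$\tilde{\mathbb E}\,(t-1)(t-2)\big(1-G(t)\big)\ge0,\qquad G(t)=1-\frac{\kappa t}m+O(m^{-2})\ \text{ on }[1,2].\tag{10}$$

Given such a $G$, put
$$\varepsilon=\max_{1\le t\le2}(t-1)(2-t)G(t)=\frac14-\frac{3\kappa}{8m}+O(m^{-2}).$$
The polynomial $(t-1)(t-2)G(t)+\varepsilon$ is nonnegative on $[0,m]$. By the Markov–Lukács theorem, it equals $\Sigma_0(t)+t(m-t)\Sigma_1(t)$, where $\Sigma_0,\Sigma_1$ are sums of squares and both terms have degree at most $2d$. On $\{0,1\}^m$ we have $t(m-t)=\sum_{i<l}(u_i-u_l)^2$. So $\tilde{\mathbb E}$ is nonnegative on this polynomial. Adding the inequality in (10) gives $\tilde{\mathbb E}q_0\ge-\varepsilon$. Hence the gain is at least $3\kappa/(2m)-O(m^{-2})$.

To construct $G$, let $T_h$ and $U_h$ be the Chebyshev polynomials of the first and second kind. Put
$$W_h(x)=1-T_h(1-2x)^2=4x(1-x)\,U_{h-1}(1-2x)^2 .$$
This polynomial has degree $2h$, maps $[0,1]$ into $[0,1]$, and satisfies $W_h(0)=0$ and $W_h'(0)=4h^2$.

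(b) The maximum of $(1-x)^2W_{d-2}(x)$ on $[0,1]$ is less than one. Choose $\theta>1$ such that $\theta$ times this maximum is still less than one. Define
$$G(t)=1-\theta\left(1-\frac{t+1}m\right)\left(1-\frac{t+2}m\right)W_{d-2}\left(\frac tm\right).$$
This polynomial has degree $2d-2$, is nonnegative on $[0,m]$ for large $m$, and has $\kappa=4\theta(d-2)^2$.

The product $(t-1)(t-2)(1-G(t))$ is a positive multiple of $U_{d-3}(1-2t/m)^2$ times
$$t(t-1)(t-2)(m-t)(m-t-1)(m-t-2)=\frac18\sum\big[(u_{i_1}-u_{i_2})(u_{i_3}-u_{i_4})(u_{i_5}-u_{i_6})\big]^2 .$$
The sum runs over ordered tuples of distinct indices. The identity holds on $\{0,1\}^m$ by counting the nonzero terms; it is one of the building blocks of Blekherman's decomposition, see [14]. We obtain a sum of squares of degree $2d$, which proves (10).

(c) Take $G(t)=1-W_{d-1}(t/m)$, so that $\kappa=4(d-1)^2$. Now $(t-1)(t-2)(1-G(t))$ is a positive multiple of $U_{d-2}(1-2t/m)^2$ times
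$$t(t-1)(t-2)(m-t)=\sum u_{i_1}u_{i_2}u_{i_3}(1-u_{i_4})^2,$$
again on $\{0,1\}^m$ and with distinct indices. This is a sum of products of monomials and squares, of degree at most $2d+1$. So (10) follows from Lemma 4.2(b). □

Part (c) shows that the constant in Lemma 4.1 is attained. For fixed $d$, and to first order in $1/m$, no sequence of relaxations with $2^{o(n)}$ LMIs of order $o(n^{d+1})$ has a larger limiting gain than $\mathcal P_{2d-1}$, whose LMIs have order $O(n^d)$.

## 5 Main results and algorithmic implications

### 5.1 The order of every fixed level is necessary

**Theorem 5.1** *For every $d\ge1$ there are $m\ge2$ and $\delta>0$ such that the following holds for all large even $n$. Let $\mathcal R$ be one of $\mathcal M_d$, $\mathcal P_{2d-2}$ and $\mathcal P_{2d-1}$. If a relaxation $\mathcal K$ with an $(s,N)$-description satisfies*
$$z_{\mathcal K}(b)\ge z_{\mathcal R}(b)-\delta\qquad\text{for all }b\subseteq V,$$
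*then*
$$s\ge\delta n^d\qquad\text{or}\qquad N\ge\exp(\delta n).$$
*In particular, this applies to every relaxation $\mathcal K\subseteq\mathcal R$.*

**Proof.** By Lemma 4.2(b), it suffices to treat $\mathcal R=\mathcal M_d$. There are $m$ and $g'$, independent of $n$, with
$$\operatorname{gain}_m(\mathcal M_d)\ge g'>\gamma_{d-1}(m).$$
Indeed, by Lemma 4.1 and Theorem 4.2(a), we may take $(m,g')=(2,0)$ for $d=1$ and $(m,g')=(2,1)$ for $d=2$. For $d\ge3$, any sufficiently large $m$ works by Lemma 4.1 and Theorem 4.2(b), because $\theta>1$.

Fix $g$ strictly between $\gamma_{d-1}(m)$ and $g'$. If $\delta\le(g'-g)/4$, the hypothesis implies $\operatorname{gain}_m(\mathcal K)\ge g$. Apply Theorem 4.1 with $d-1$ in place of $d$, and decrease $\delta$ if necessary. □

Neither alternative can be improved, apart from the value of $\delta$. The set $\mathcal R$ itself has polynomially many LMIs of order $O(n^d)$. The cone $\mathcal K^\sharp$ of Proposition 2.1 satisfies the hypothesis with $2^{O(n)}$ LMIs of order at most $n+1$, which for $d\ge2$ is far below $\delta n^d$. Taking $N=1$ in the theorem, we also see that the least order of a single LMI describing $\mathcal M_d$, with auxiliary variables, is $\Theta(n^d)$.

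### 5.2 Hierarchies with LMIs of the original order

Below order $n^2$, the estimate becomes explicit, and almost the whole Lagrangian gap remains.

**Theorem 5.2** *Let $m=2$, so that $k=\lfloor(n+4)/8\rfloor$. Then $z_{\mathcal P_2}(b)=z_{\rm semi}(b)=z^*(b)$ for all $b$. In contrast, every relaxation $\mathcal K$ with an $(s,N)$-description satisfies*
$$\operatorname{gain}_2(\mathcal K)\le15\left(\frac s{k^2}+\frac{2\ln\big(s(N+1)\big)}k\right)^{1/2}.$$

**Proof.** Exactness follows from Proposition 2.1(c), Lemma 4.2(b) and Theorem 4.2(a).

Denote the square root on the right by $\eta$, and assume $g=\operatorname{gain}_2(\mathcal K)>0$. Apply Lemma 2.1 and Theorem 3.1 to $F(\mathsf u)=F_g(u_1+u_2)/F_g(0)$. At the three points $\mathsf u\ne\mathsf o$ we have $F(\mathsf u)=\frac{1-g}{9-g}$, so $\bar F\le\frac13$. Parts (a) and (b) of that theorem, with the estimate in (9), give
$$4\hat p(\{1,2\})\ge1-2\eta-3\sqrt{\frac{1-g}{9-g}}\ge\frac{4g}9-2\eta .$$
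Part (c) gives $4\hat p(\{1,2\})\le8\eta/\sqrt3$. Therefore $g\le\frac94(2+8/\sqrt3)\,\eta<15\eta$. □

Consider the cones proposed in [2, (43) and (44)], which consist of one LMI of order $n+1$ and linear inequalities. With $N$ constraints in total, their gain is $O\big(\sqrt{\ln(nN)/n}\big)$, however the inequalities are chosen in advance. If $N$ is polynomial in $n$, there is thus an instance on which they exceed the Lagrangian bound by at most $O(\sqrt{\ln n/n})$. On the same instance they stay $\frac14-o(1)$ below the Semi-Lagrangian bound, which $\mathcal P_2$ attains.

Many LMIs of the original order do not help either. Level $r$ of the hierarchy of Peña, Vera and Zuluaga [16] has $\binom{n+r}r$ LMIs of order $n+1$ and $\binom{n+r+2}{r+2}$ linear inequalities. For $r=o(n)$ these numbers are $2^{o(n)}$. So this hierarchy needs level $\Omega(n)$ to be as tight as $\mathcal P_2$.

Finally, suppose that a strategy inspects the instance and then selects one of $K$ relaxations from a fixed pool, each with an $(s,N)$-description. The intersection of the pool has an $(s,KN)$-description and is at least as tight on every instance. So Theorems 5.1 and 5.2 apply with $KN$ in place of $N$. In the same way, they apply to cutting-plane methods which draw their cuts from a fixed list.

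## 6 Conclusion and outlook

For relaxations fixed in advance, the order of the LMIs and their number cannot be traded against each other at subexponential cost. Each fixed level of the Parrilo hierarchy and of the binary Lasserre hierarchy already uses the least possible order, up to a constant factor. In particular, subexponentially many LMIs of the original order need not improve noticeably on the Lagrangian bound, even where the second sum-of-squares level is exact. These are worst-case statements. They do not cover cuts or variables constructed freely from the data of the instance.

Several questions remain open:

- to determine how $\delta$ in Theorem 5.1 depends on $d$, and to treat levels which grow with $n$;
- to decide whether an exact description of $\mathcal P_r$ needs order $\Omega(n^{\lfloor r/2\rfloor+1})$ when any finite number of LMIs is allowed;
- to find comparable lower bounds for specific adaptive schemes, such as simplicial partitions refined according to the objective.

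## References

[1] Gennadiy Averkov. Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. *SIAM J. Appl. Algebra Geom.*, 3(1):128–151, 2019.

[2] Immanuel M. Bomze. Copositive relaxation beats Lagrangian dual bounds in quadratically and linearly constrained quadratic optimization problems. *SIAM J. Optim.*, 25(3):1249–1275, 2015.

[3] Gábor Braun, Samuel Fiorini, Sebastian Pokutta, and David Steurer. Approximation limits of linear programs (beyond hierarchies). *Math. Oper. Res.*, 40(3):756–772, 2015.

[4] Samuel Burer. On the copositive representation of binary and continuous nonconvex quadratic programs. *Math. Program.*, 120(2):479–495, 2009. (The encoding of binary variables in (2), and its exactness over $\mathcal C$, go back to this paper.)

[5] Hamza Fawzi and Pablo A. Parrilo. Exponential lower bounds on fixed-size psd rank and semidefinite extension complexity. arXiv:1311.2571, 2013.

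[6] Samuel Fiorini, Serge Massar, Sebastian Pokutta, Hans Raj Tiwary, and Ronald de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM*, 62(2), 2015.

[7] João Gouveia, Pablo A. Parrilo, and Rekha R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.*, 38(2):248–264, 2013.

[8] Rahul Jain, Jaikumar Radhakrishnan, and Pranab Sen. A lower bound for the bounded round quantum communication complexity of set disjointness. In *Proc. FOCS*, 2003.

[9] Jędrzej Kaniewski, Troy Lee, and Ronald de Wolf. Query complexity in expectation. In *Proc. ICALP*, 2015.

[10] Hartmut Klauck, Ashwin Nayak, Amnon Ta-Shma, and David Zuckerman. Interaction in quantum communication. *IEEE Trans. Inform. Theory*, 53(6):1970–1982, 2007.

[11] Pravesh K. Kothari and Andrew D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

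[12] Jean B. Lasserre. An explicit equivalent positive semidefinite program for nonlinear 0-1 programs. *SIAM J. Optim.*, 12(3):756–769, 2002.

[13] James R. Lee, Prasad Raghavendra, and David Steurer. Lower bounds on the size of semidefinite programming relaxations. In *Proc. STOC*, 2015.

[14] Troy Lee, Anupam Prakash, Ronald de Wolf, and Henry Yuen. On the sum-of-squares degree of symmetric quadratic functions. In *Proc. CCC*, 2016.

[15] Pablo A. Parrilo. *Structured Semidefinite Programs and Semialgebraic Geometry Methods in Robustness and Optimization.* PhD thesis, California Institute of Technology, 2000.

[16] Javier Peña, Juan Vera, and Luis F. Zuluaga. Computing the stability number of a graph via linear and semidefinite programming. *SIAM J. Optim.*, 18(1):87–105, 2007.

[17] Robert T. Powers and Erling Størmer. Free states of the canonical anticommutation relations. *Comm. Math. Phys.*, 16:1–33, 1970.

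[18] Alexander A. Razborov. On the distributional complexity of disjointness. *Theoret. Comput. Sci.*, 106(2):385–390, 1992.

[19] Dogyoon Song and Pablo A. Parrilo. On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones. arXiv:2105.02080, 2021.

[20] Joel A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 8(1–2):1–230, 2015.

[21] Roman Vershynin. Concentration inequalities for random tensors. *Bernoulli*, 26(4):3139–3162, 2020.

[22] Luis F. Zuluaga, Juan Vera, and Javier Peña. LMI approximations for cones of positive semidefinite forms. *SIAM J. Optim.*, 16(4):1076–1091, 2006.

[23] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.
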